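# The Optimal α-Theorem for Multihomogeneous Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dedieu and Shub proved an α-Theorem for the multihomogeneous Newton method with the constant $1/137$. We show that the best constant is $(13-3\sqrt{17})/4=0.15767\ldots$, and that the best constant for convergence alone is $3-2\sqrt2$. The systems are analytic on a suitable ball around the starting point, where the derivative along the tangent space is assumed onto. They may be square or underdetermined. We also improve the γ-Theorem and extend both theorems to products of Grassmannians.

## 1. Introduction and Main Results.

### Section 1.1. Introduction.

Shub [10] introduced Newton's method on projective space, and Dedieu and Shub [4] extended it to products of projective spaces. These methods change the affine chart at every step. The known α-Theorems pay for this change with constants smaller than the affine ones. We prove that no loss occurs: the multihomogeneous iteration is dominated by the same scalar Newton sequence as the affine iteration.

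We use the setting of [4]. Let $\mathbb K=\mathbb R$ or $\mathbb C$, let $\mathbb E_j=\mathbb K^{\nu_j}$ with its usual inner product, and put $\mathbb E=\mathbb E_1\times\dots\times\mathbb E_k$ and $\mathbb F=\mathbb K^m$. The group $\mathbb G=(\mathbb K\setminus\{0\})^k$ acts on $\mathbb E$ by scaling the factors. Let $U\subset\mathbb E$ be open and invariant. An analytic map $f:U\to\mathbb F$ is *multihomogeneous* if there are integers $d_{ji}$ such that

$$f_i(\lambda_1x_1,\dots,\lambda_kx_k)=\prod_j\lambda_j^{d_{ji}}\,f_i(x),\qquad \lambda\in\mathbb G .$$

Let $\mathbb E^\times$ be the set of points whose $k$ components are all nonzero. For $x\in\mathbb E^\times$ put

$$x^\perp=\prod_j x_j^\perp,\qquad \|v\|_x^2=\sum_j\frac{\|v_j\|^2}{\|x_j\|^2},\qquad B(x,r)=\{z\in\mathbb E:\|z-x\|_x\le r\}.$$

The Riemannian distance in $\mathbb P(\mathbb E_1)\times\dots\times\mathbb P(\mathbb E_k)$ is denoted by $d_R$.

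**Definition 1.** A point $x\in U\cap\mathbb E^\times$ is *regular* if $Df(x)|_{x^\perp}$ is onto. In this case

$$A_x=(Df(x)|_{x^\perp})^\dagger,\qquad N_f(x)=x-A_xf(x).$$

Thus $A_x\varphi$ is the solution $v\in x^\perp$ of $Df(x)v=\varphi$ with least norm $\|v\|_x$. The *Newton sequence* of $x$ is $x_0=x$, $x_{n+1}=N_f(x_n)$.

**Definition 2.** For a regular point $x$,

$$\beta(f,x)=\|A_xf(x)\|_x,\qquad \gamma_*(f,x)=\sup_{l\ge2}\Big\|A_x\frac{D^lf(x)}{l!}\Big\|_x^{\frac1{l-1}},\qquad \alpha_*=\beta\gamma_* .$$

The norms in the supremum are those of multilinear maps on $\mathbb E$. The invariants of [4] are $\gamma=\max(1,\gamma_*)$ and $\alpha=\beta\gamma$. In particular $\alpha_*\le\alpha$.

### Section 1.2. α-Theorem.

For $0\le a\le3-2\sqrt2$ let

$$\Delta(a)=1-6a+a^2,\qquad q(a)=\frac{1-a-\sqrt{\Delta(a)}}{1-a+\sqrt{\Delta(a)}} .$$

For $a>0$ we have $q+1/q=a+1/a-4$. So $q$ increases from $0$ to $1$, and it takes the value $1/2$ at

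$$\alpha_0=\frac{13-3\sqrt{17}}4=0.15767\ldots$$

We use the convention $0^0=1$.

**Theorem 1.** *Let $f:U\to\mathbb F$ be multihomogeneous and let $x$ be regular, with $a=\alpha_*(f,x)\le3-2\sqrt2$. Put*

$$r=\frac{2\beta(f,x)}{1+a+\sqrt{\Delta(a)}}$$

*and suppose $B(x,r)\subset U$. Then the Newton sequence of $x$ is defined and converges to a zero $\zeta\in\mathbb E^\times$ of $f$. For all $n\ge0$,*

$$\|x_{n+1}-x_n\|_{x_n}\le q(a)^{2^n-1}\beta(f,x),\qquad d_R(x_n,\zeta)\le q(a)^{2^n-1}r .$$

*In particular, when $a\le\alpha_0$,*

$$\|x_{n+1}-x_n\|_{x_n}\le\Big(\frac12\Big)^{2^n-1}\beta(f,x),\qquad d_R(x_n,\zeta)\le1.391\Big(\frac12\Big)^{2^n-1}\beta(f,x).$$

**Corollary 1.** *In Theorem 1 suppose $a\le\alpha_0$ and $\beta(f,x)\le1/2$. Both conditions hold if $\alpha(f,x)\le\alpha_0$. Then*

$$d_R(x_n,\zeta)\le\Big(\frac12\Big)^{2^n-1}d_R(x,\zeta),$$

*and the same inequality holds with $\tan d_R$ in place of $d_R$.*

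Theorem 1 of [4] gives the last two inequalities of our Theorem 1, with $1.6328\ldots$ instead of $1.391$, when $\alpha(f,x)\le1/137$. The constant is thus multiplied by more than $21$, and the truncation of $\gamma$ at $1$ is removed. A condition on the domain is implicit in [4]. It is void for polynomial systems.

Point estimates go back to Smale [13]. In the affine case the constants $\alpha_0$ and $3-2\sqrt2$ and the function $q$ come from Wang and Han [15]. See also Shub and Smale [11], and [12] for underdetermined systems.

For the projective iteration, that is, for square systems with $k=1$, an α-Theorem was proved by Malajovich [8]. Dedieu, Malajovich and Shub [2, Theorem 4.1] treat square homogeneous polynomial systems of maximal degree $D\ge2$. They obtain the inequality of Corollary 1 for $\tan d_R$ when

$$\tfrac12D^{3/2}\mu(f,x)\beta(f,x)\le0.049,$$

where $\mu$ is the normalized condition number. Since $\gamma(f,x)\le\frac12D^{3/2}\mu(f,x)$ by [2, Lemmas 3.1 and 3.2], Corollary 1 replaces $0.049$ by $\alpha_0$ in that assertion.

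The constant $\alpha_0$ does occur in [2] and in Malajovich [9, Theorem 2.5.2], but for the affine iteration in the fixed chart $x+x^\perp$. Malajovich remarks in [9, Section 2.5] that the best constant for the projective iteration itself seems to be unknown. Theorems 1 and 3 determine it.

There is also an α-theory on Riemannian manifolds, due to Dedieu, Priouret and Malajovich [3] and sharpened by Li and Wang [7]. It concerns a different iteration, which follows geodesics, and a different $\gamma$, defined by covariant derivatives.

We deduce Theorem 1 from a majorant principle of the kind introduced by Kantorovich [6].

**Definition 3.** A *majorant* of $f$ at a regular point $x$ is a power series

$$h(t)=b-t+\sum_{l\ge2}a_lt^l,\qquad b\ge\beta(f,x),\quad a_l\ge\Big\|A_x\frac{D^lf(x)}{l!}\Big\|_x ,$$

with radius of convergence $R>0$.

**Theorem 2.** *Let $h$ be a majorant of the multihomogeneous map $f$ at a regular point $x$. Suppose that $h$ has a zero in $[0,R)$, that $r$ is the smallest one, and that $B(x,r)\subset U$. Let $t_0=0$ and $t_{n+1}=t_n-h(t_n)/h'(t_n)$. Then the Newton sequence of $x$ is defined and converges to a zero $\zeta\in\mathbb E^\times$ of $f$, and*

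$$\|x_{n+1}-x_n\|_{x_n}\le t_{n+1}-t_n,\qquad d_R(x_n,\zeta)\le r-t_n .$$

**Corollary 2.** *Let $f:\mathbb E\to\mathbb F$ be a multihomogeneous polynomial system of total degree at most $2$. If $x$ is regular and $\alpha_*(f,x)\le1/4$, then the Newton sequence of $x$ converges to a zero of $f$ in $\mathbb E^\times$.*

This applies to the generalized eigenvalue problem as formulated in [4, Section 1.6].

The change of chart introduces first derivatives of $f$ in the scaling directions. In the proof of Theorem 2 we do not estimate these separately. Lemma 5 converts them into second derivatives, which then cancel against part of the quadratic term of the Taylor series.

### Section 1.3. Optimality.

**Theorem 3.**

1. *Let $0<a\le3-2\sqrt2$ and $0<\omega<q(a)$. There are a homogeneous polynomial $f:\mathbb K^2\to\mathbb K$ and a regular point $x$ with $\alpha(f,x)<a$ such that neither $d_R(x_n,\zeta)$ nor $\|x_{n+1}-x_n\|_{x_n}$ is $O(\omega^{2^n})$. Here $\zeta=\lim x_n$.*
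2. *Let $a>3-2\sqrt2$. There are a homogeneous polynomial $f:\mathbb K^2\to\mathbb K$ and a regular point $x$ with $\alpha(f,x)<a$ whose Newton sequence is either undefined or does not converge in $\mathbb P(\mathbb K^2)$ to a zero of $f$.*

Taking $\omega=1/2$ in part 1, we see that $\alpha_0$ cannot be increased in Theorem 1 or in Corollary 1. This is so whether the hypothesis is placed on $\alpha_*$ or on $\alpha$. Hence $\alpha_0$ is the largest admissible constant in Theorem 1 of [4].

### Section 1.4. γ-Theorem.

**Theorem 4.** *Let $\zeta\in U\cap\mathbb E^\times$ be a zero of the multihomogeneous map $f$, with $Df(\zeta)$ onto. Let $x\in\mathbb E^\times$ and let $\varepsilon$ denote either $d_R(x,\zeta)$ or $\|x-\zeta\|_\zeta$. Suppose that*

$$\varepsilon\,\gamma(f,\zeta)\le\frac1{12}\qquad\text{and}\qquad B(\zeta,3\varepsilon)\subset U .$$

*Then $x$ satisfies the hypotheses of Theorem 1 with $\alpha_*(f,x)<\alpha_0$. The limit $\zeta'$ of its Newton sequence satisfies*

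$$d_R(x_n,\zeta')\le2\Big(\frac12\Big)^{2^n-1}\varepsilon,\qquad d_R(N_f(x),\zeta')\le6\,\gamma(f,\zeta)\,\varepsilon^2 .$$

The proof of Theorem 2 of [4] gives $0.00005\ldots$ in place of $1/12$. We do not claim that $1/12$ is optimal. For square systems with $k=1$, the weaker condition $\gamma_*(f,\zeta)\tan d_R(x,\zeta)\le(3-\sqrt7)/2$ is known to give quadratic convergence [1, Chapter 14, Theorem 1].

### Section 1.5. Products of Grassmannians.

Now let $\mathbb E_j$ be the space of $\nu_j\times p_j$ matrices, with $1\le p_j\le\nu_j$. We write each $x\in\mathbb E$ as a block diagonal matrix with blocks $x_1,\dots,x_k$, and denote its conjugate transpose by $x^H$. Let $\mathbb L$ be the algebra of block diagonal matrices with blocks of sizes $p_j\times p_j$, and let $\mathbb G$ be its group of invertible elements.

An analytic map $f:U\to\mathbb F$, defined on an open invariant set, is *equivariant* if

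$$f(xg)=\rho(g)f(x),\qquad g\in\mathbb G,$$

for a smooth homomorphism $\rho:\mathbb G\to GL(\mathbb F)$. Let $\mathbb E^\times$ be the set of $x$ with independent columns, and put

$$x^\perp=\{v\in\mathbb E:x^Hv=0\},\qquad \|v\|_x^2=\operatorname{tr}\big(v(x^Hx)^{-1}v^H\big).$$

The quotient $\mathbb E^\times/\mathbb G$ is a product of Grassmannians. Its Riemannian distance is $d_R(x,y)=(\sum\theta_i^2)^{1/2}$, where the $\theta_i$ are the principal angles between the column spaces of $x$ and $y$ [5]. Definitions 1, 2 and 3 keep their meaning. When every $p_j=1$ and $\rho$ is given by the degrees $d_{ji}$, we recover Section 1.1.

**Theorem 5.** *Theorems 1, 2 and 4 and Corollaries 1 and 2 hold for equivariant maps, with the same constants.*

For example, let $M_1,M_2$ be $\nu\times\nu$ matrices and consider

$$f(X,Y)=(Y^TM_1X,\;Y^TM_2X),$$

where $X$ is $\nu\times p$ and $Y$ is $\nu\times(\nu-p)$. The zeros of $f$ in $\mathbb E^\times$ give the $p$-dimensional deflating subspaces of the pair $(M_1,M_2)$. The map is equivariant and quadratic, so Newton's method converges from every regular point with $\alpha_*\le1/4$. An existence criterion of this form, in a fixed chart, is due to Stewart [14].

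Section 2.1 contains preliminary lemmas. For $2\le i\le5$, the results of Section $1.i$ are proved in Section $2.i$.

## 2. Proofs of Theorems.

### Section 2.1. Normalized representatives.

We work with equivariant maps and the matrix notation of Section 1.5. In the multihomogeneous case the elements $\lambda\in\mathbb L$ are diagonal, and $v\lambda=(\lambda_1v_1,\dots,\lambda_kv_k)$.

We write $\|\cdot\|$ for the Frobenius norm on $\mathbb E$ and for the operator norms it induces. A point $x$ is *normalized* if $x^Hx=I$. In that case $\|\cdot\|_x=\|\cdot\|$, and $\mathbb E=x^\perp\oplus x\mathbb L$ is an orthogonal sum. Every orbit in $\mathbb E^\times$ contains a normalized point, namely $x(x^Hx)^{-1/2}$.

The first lemma extends Propositions 1 and 2 of [4].

**Lemma 1.** *Let $x$ be regular and $g\in\mathbb G$. Then $xg$ is regular, $N_f(xg)=N_f(x)g$ and $B(xg,r)=B(x,r)g$. The invariants $\beta,\gamma_*$ and the majorants are the same at $x$ and at $xg$.*

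*Proof.* The map $v\mapsto vg$ is an isometry from $\|\cdot\|_x$ to $\|\cdot\|_{xg}$, and it sends $x^\perp$ onto $(xg)^\perp$. By the chain rule,

$$D^lf(xg)(v_1g,\dots,v_lg)=\rho(g)D^lf(x)(v_1,\dots,v_l).$$

The case $l=1$ shows that $xg$ is regular. Comparing solutions of least norm, it also gives $A_{xg}\rho(g)\varphi=(A_x\varphi)g$. The assertions follow. □

**Lemma 2.** *Let $x$ be normalized.*

1. *Let $v\in x^\perp$ and $c=(I+v^Hv)^{-1/2}$. Then $y=(x+v)c$ is normalized, and $\delta=d_R(x,y)$ satisfies $\|y-x\|\le\delta\le\|v\|$. If $\delta<\pi/2$ then $\|v\|\le\tan\delta$.*
2. *If $z\in\mathbb E^\times$ and $d_R(x,z)<\pi/2$, the orbit of $z$ meets $x+x^\perp$.*
3. *If $z\in\mathbb E^\times$ and $\|z-x\|<1$, then $d_R(x,z)\le\arcsin\|z-x\|$.*

*Proof.* 1. We have $y^Hy=I$ and $x^Hy=c$. So the $\cos\theta_i$ are the eigenvalues of $c$, and

$$\|v\|^2=\sum\tan^2\theta_i,\qquad \|y-x\|^2=\sum(2-2\cos\theta_i).$$

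Now use $2-2\cos\theta\le\theta^2\le\tan^2\theta$ and the fact that $\tan\theta/\theta$ increases on $(0,\pi/2)$.

2. The matrix $x^Hz$ is invertible, and $z(x^Hz)^{-1}\in x+x^\perp$.

3. Let $\Pi$ be the orthogonal projector onto the column space of $z$. Then

$$\sum\sin^2\theta_i=\|(I-\Pi)x\|^2=\|(I-\Pi)(x-z)\|^2\le\|x-z\|^2 .$$

We conclude because $\arcsin t/t$ is increasing. □

At a normalized regular point $x$ we write

$$P_l=A_x\frac{D^lf(x)}{l!}\quad(l\ge0),\qquad W=\operatorname{im}A_x\subset x^\perp .$$

Each $P_l$ is a symmetric $l$-linear map with values in $W$. Since $Df(x)A_x=\mathrm{id}_{\mathbb F}$, the map $A_x$ is injective and $P_1$ is the identity on $W$.

**Lemma 3.** *Let $h$ be a majorant at a normalized regular point $x$. Let $0\le t<R$, $B(x,t)\subset U$ and $y\in B(x,t)$. Then $f$ and its derivatives at $y$ are the sums of their Taylor series at $x$, and*

$$\|A_xD^lf(y)\|\le h^{(l)}(t),\qquad l\ge2 .$$

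*Proof.* For each $l\ge0$, the function $\tau\mapsto A_xD^lf(x+\tau(y-x))$ is analytic near $[0,1]$. Its Taylor series at $0$ has radius of convergence greater than $1$, so it represents the function on $[0,1]$. For $l\ge2$ the sum at $\tau=1$ has norm at most $\sum_{i\ge0}\frac{(l+i)!}{i!}a_{l+i}t^i=h^{(l)}(t)$. □

The next lemma is a variant of Lemma 2.a of [4].

**Lemma 4.** *Let $x,y\in U$ be normalized, with $x$ regular. Let $T:W\to y^\perp$ be linear, with $\|A_xDf(y)T-\mathrm{id}_W\|\le\eta<1$. Then $y$ is regular and*

$$\|A_y\varphi\|\le\frac{\|T\|}{1-\eta}\|A_x\varphi\|,\qquad\varphi\in\mathbb F .$$

*Proof.* The operator $S=A_xDf(y)T$ is invertible on $W$, and $\|S^{-1}\|\le1/(1-\eta)$. The vector $v=TS^{-1}A_x\varphi\in y^\perp$ satisfies $A_xDf(y)v=A_x\varphi$, hence $Df(y)v=\varphi$. So $y$ is regular, and $\|A_y\varphi\|\le\|v\|$ by minimality. □

### Section 2.2. α-Theorem.

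We first study one step. In Lemmas 5 to 9, $x$ is normalized and regular, and

$$u=-A_xf(x)\in W,\qquad x'=x+u=N_f(x),$$

$$c=(I+u^Hu)^{-1/2},\qquad \mu=I-c,\qquad y=x'c .$$

Thus $y$ is a normalized representative of $N_f(x)$. The matrices $c,\mu\in\mathbb L$ are Hermitian, positive semidefinite, and commute. We split the step as $u=s+e$, where

$$s=y-x=uc-x\mu,\qquad e=x'-y=x'\mu .$$

**Lemma 5.** *For every $\lambda\in\mathbb L$,*

$$P_1(x'\lambda)=-2P_2(u,x\lambda).$$

*Proof.* Differentiate $f(z(I+t\lambda))=\rho(I+t\lambda)f(z)$ with respect to the real variable $t$ at $0$. This gives Euler's formula

$$Df(z)(z\lambda)=\Lambda f(z),\qquad z\in U,$$

where the linear map $\Lambda$ does not depend on $z$. Differentiate again, at $z=x$ in the direction $u$:

$$D^2f(x)(u,x\lambda)+Df(x)(u\lambda)=\Lambda Df(x)u=-\Lambda f(x)=-Df(x)(x\lambda).$$

It remains to apply $A_x$. □

**Lemma 6.**

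1. $\|s\|^2+\|e\|^2\le\|u\|^2$.
2. $\|uc\|^2+\|u\mu\|^2+2\|x\mu\|^2\le\|u\|^2$.

*Proof.* 1. We have $e=yc^{-1}\mu$ and $y^Hs=I-c=\mu$. Hence $\operatorname{tr}(e^Hs)=\operatorname{tr}(c^{-1}\mu^2)\ge0$. The assertion follows from $u=s+e$.

2. We have $I-c^2-\mu^2=2c\mu$ and $u^Hu=c^{-2}(I+c)\mu$. Therefore

$$\|u\|^2-\|uc\|^2-\|u\mu\|^2=2\operatorname{tr}\big((I+c^{-1})\mu^2\big)\ge2\operatorname{tr}\mu^2=2\|x\mu\|^2 .\qquad\square$$

In Lemmas 7 to 9, $h$ is a majorant at $x$ such that $b=h(0)<R$ and $B(x,b)\subset U$. By Lemma 6, $\|s\|\le\|u\|\le b$. So Lemma 3 applies to $y$ with $t=b$.

**Lemma 7.** $\|A_xf(y)\|\le h(b)$.

*Proof.* Since $P_0=-u$ and $P_1u=u$, Lemma 5 gives

$$P_0+P_1s=-P_1(x'\mu)=2P_2(u,x\mu).$$

Adding $P_2(s,s)$, with $s=uc-x\mu$ and $u-uc=u\mu$, we obtain

$$P_0+P_1s+P_2(s,s)=P_2(uc,uc)+2P_2(u\mu,x\mu)+P_2(x\mu,x\mu).$$

By Lemma 6.2, the norm of this vector is at most

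$$a_2\big(\|uc\|^2+2\|u\mu\|\|x\mu\|+\|x\mu\|^2\big)\le a_2\big(\|uc\|^2+\|u\mu\|^2+2\|x\mu\|^2\big)\le a_2b^2 .$$

For $l\ge3$ we have $\|P_l(s,\dots,s)\|\le a_lb^l$. Thus $\|A_xf(y)\|\le\sum_{l\ge2}a_lb^l=h(b)$. □

**Lemma 8.** *Let $T:W\to y^\perp$ be the restriction of the orthogonal projection onto $y^\perp$. Then*

$$\|A_xDf(y)T-\mathrm{id}_W\|\le1+h'(b).$$

*Proof.* Let $z\in W$ and $v=Tz$. Since $y\mathbb L=x'\mathbb L$, we have $v=z-x'\lambda$ for some $\lambda\in\mathbb L$. Put $w=z-u\lambda\in x^\perp$. Then

$$v=w-x\lambda,\qquad \|w\|^2+\|x\lambda\|^2=\|v\|^2\le\|z\|^2 .$$

By Lemma 5, $P_1v=z+2P_2(u,x\lambda)$. Since $u-s=e$, it follows that

$$P_1v+2P_2(s,v)-z=2P_2(s,w)+2P_2(e,x\lambda).$$

By the Cauchy–Schwarz inequality and Lemma 6.1, the right side has norm at most

$$2a_2\big(\|s\|^2+\|e\|^2\big)^{1/2}\big(\|w\|^2+\|x\lambda\|^2\big)^{1/2}\le2a_2b\|z\| .$$

The other terms of $A_xDf(y)v$ are $lP_l(s,\dots,s,v)$ for $l\ge3$, with norms at most $la_lb^{l-1}\|z\|$. Finally, $\sum_{l\ge2}la_lb^{l-1}=1+h'(b)$. □

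**Lemma 9.** *If $h'(b)<0$, then $y$ is regular and $t\mapsto h(b+t)/|h'(b)|$ is a majorant of $f$ at $y$.*

*Proof.* By Lemmas 4 and 8, $y$ is regular and $\|A_y\varphi\|\le\|A_x\varphi\|/|h'(b)|$ for all $\varphi$. Lemmas 7 and 3 then give

$$\beta(f,y)\le\frac{h(b)}{|h'(b)|},\qquad \Big\|A_y\frac{D^lf(y)}{l!}\Big\|\le\frac{h^{(l)}(b)}{l!\,|h'(b)|}\quad(l\ge2).$$

The right sides are the corresponding coefficients of $h(b+t)/|h'(b)|$, whose linear coefficient is $-1$. □

**Proof of Theorem 2.** We begin with the scalar sequence. The function $h$ is convex on $[0,R)$ and positive on $[0,r)$. So for $0\le t<r$,

$$-1\le h'(t)<0,\qquad t<t-\frac{h(t)}{h'(t)}\le r .$$

The last inequality is strict unless $h$ is affine. Hence $t_n=r$ can occur only if $b=0$ or $h$ is affine, and in both cases $h'(r)=-1$. Thus $(t_n)$ is defined, nondecreasing and bounded by $r$, and $h'(t_n)<0$ for all $n$. Since $0\le h(t_n)\le t_{n+1}-t_n$, its limit is $r$.

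By Lemma 1 we may suppose $x$ normalized. Put $y_0=x$ and $h_n(t)=h(t_n+t)/|h'(t_n)|$, so that $h_n(0)=t_{n+1}-t_n$. We construct normalized regular points $y_n$ such that $\|y_n-x\|\le t_n$ and $h_n$ is a majorant at $y_n$.

Suppose $y_n$ is constructed. Then $B(y_n,h_n(0))\subset B(x,r)\subset U$. The radius of convergence of $h_n$ is at least $R-t_n>h_n(0)$, and $h_n'(h_n(0))<0$. Let $u_n$ and $c_n$ be the quantities $u$ and $c$ at $y_n$, and put $y_{n+1}=(y_n+u_n)c_n$. By Lemma 9, $y_{n+1}$ is regular and $h_{n+1}$ is a majorant there. Lemma 2.1 gives

$$\|y_{n+1}-y_n\|\le d_R(y_n,y_{n+1})\le\|u_n\|\le t_{n+1}-t_n,\tag{1}$$

which completes the induction.

By (1), the $y_n$ converge to a normalized point $y_\infty\in B(x,r)$. It is a zero of $f$, because $f(y_n)=-Df(y_n)u_n\to0$.

By Lemma 1, $x_n=y_ng_n$, where $g_0=I$ and $g_{n+1}=c_n^{-1}g_n$. The spectral norm of $c_n^{-1}-I$ is at most $\|u_n\|^2/2$, which is summable. So $g_n$ converges to some $g_\infty$. This limit is invertible, since $\det c_n^{-1}\ge1$ for all $n$. Thus $x_n$ converges to the zero $\zeta=y_\infty g_\infty\in\mathbb E^\times$.

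Finally $\|x_{n+1}-x_n\|_{x_n}=\|u_n\|$, and both estimates follow from (1). □

The scalar estimates in the next lemma belong to the affine theory [15], [11]. We include a short proof.

**Lemma 10.** *Let $\beta,\gamma>0$, with $a=\beta\gamma\le3-2\sqrt2$, and let $q=q(a)$. The function*

$$h(t)=\beta-t+\frac{\gamma t^2}{1-\gamma t}$$

*has zeros $r\le r'<1/\gamma$, with $r=2\beta/(1+a+\sqrt{\Delta(a)})$. Its Newton sequence from $0$ satisfies*

$$\frac{r-t_n}{r'-t_n}=\frac r{r'}\,q^{2^n-1},\qquad t_{n+1}-t_n\le q^{2^n-1}\beta .\tag{2}$$

*Consequently $r-t_n\le q^{2^n-1}r$ for $n\ge0$, and $r-t_n\le q^{2^n-2}(r-\beta)$ for $n\ge1$.*

*Proof.* The zeros are $(1+a\mp\sqrt{\Delta(a)})/(4\gamma)$. For $0\le t<r$ put $X=r-t$, $Y=r'-t$ and $Z=1/\gamma-t$. Then $h=2XY/Z$, and the Newton step is $S=(1/X+1/Y-1/Z)^{-1}$. Hence

$$X-S=\frac{SX(Z-Y)}{YZ},\qquad Y-S=\frac{SY(Z-X)}{XZ}.$$

It follows that $\eta X/Y$ is squared at each step, where $\eta=(1-\gamma r')/(1-\gamma r)$.

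The numbers $\gamma r/(1-\gamma r)$ and $\gamma r'/(1-\gamma r')$ are the roots of $\xi^2-(1-a)\xi+a$. So $\eta r/r'=q$, which proves the equality in (2).

Next write $S=(X/Y)\,\phi(t)$. Then

$$\frac1{\phi(t)}=\frac1Z\Big(1+(Z-Y)\frac{X+Y}{Y^2}\Big).$$

Here $Z-Y$ is a positive constant, $1/Z$ increases with $t$, and $(X+Y)/Y^2$ has derivative $2X/Y^3>0$. Thus $\phi$ decreases. Since $(r/r')\phi(0)=t_1=\beta$, we obtain the inequality in (2).

The last two assertions follow from (2), because $r'-t_n$ decreases with $n$. □

**Proof of Theorem 1.** Let $\beta=\beta(f,x)$ and $\gamma_*=\gamma_*(f,x)$. The series $h(t)=\beta-t+\sum_{l\ge2}\gamma_*^{l-1}t^l$ is a majorant at $x$. If $a=0$, then $t_n=r=\beta$ for $n\ge1$, and Theorem 2 gives the result. If $a>0$, we combine Theorem 2 with Lemma 10.

The function $1+a+\sqrt{\Delta(a)}$ is decreasing, and $\sqrt{\Delta(\alpha_0)}=(1-\alpha_0)/3$. So for $a\le\alpha_0$ we have $q(a)\le1/2$ and

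$$\beta\le r\le\frac{3\beta}{2+\alpha_0}\le1.391\,\beta .\qquad\square$$

**Lemma 11.** *Let $x$ be regular and let $\zeta\in\mathbb E^\times$ be a zero of $f$ with $d_R(x,\zeta)<\pi/2$. Put $\tau=\tan d_R(x,\zeta)$. If $\tau\gamma_*(f,x)<1$ and $B(x,\tau)\subset U$, then*

$$\beta(f,x)\le\frac{\tau}{1-\tau\gamma_*(f,x)} .$$

*Proof.* Normalize $x$. By Lemma 2 there is $v\in x^\perp$ with $\|v\|\le\tau$ and $f(x+v)=0$. By Lemma 3,

$$-P_0=P_1v+\sum_{l\ge2}P_l(v,\dots,v).$$

The minimality property of $A_x$ gives $\|P_1v\|\le\|v\|$. Taking norms and summing the geometric series proves the lemma. □

**Proof of Corollary 1.** Let $\beta=\beta(f,x)$, which we may suppose positive, and let $\delta=d_R(x,\zeta)$. Then $\delta\le r<0.7$.

If $\tan\delta<\beta/(1+a)$, Lemma 11 applies and gives $\beta<\beta$. Hence $\tan\delta\ge\beta/(1+a)$. Since $\arctan t\ge11t/12$ on $[0,1/2]$, we get

$$\delta\ge\frac{11\,\beta}{12(1+\alpha_0)}\ge0.79\,\beta .$$

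For $n\ge1$, Theorem 2 and Lemma 10 give

$$d_R(x_n,\zeta)\le\Big(\frac12\Big)^{2^n-2}(r-\beta)\le0.782\Big(\frac12\Big)^{2^n-1}\beta\le\Big(\frac12\Big)^{2^n-1}\delta .$$

When $a=0$ the left side vanishes, and the case $n=0$ is trivial. The inequality for $\tan d_R$ follows from the convexity of the tangent. □

**Proof of Corollary 2.** The polynomial $\beta-t+\gamma_*t^2$ is a majorant. It has a nonnegative zero when $4\beta\gamma_*\le1$, so Theorem 2 applies. □

### Section 2.3. Optimality.

We homogenize a truncation of the majorant of Lemma 10, rescaled to a small neighborhood of one point. For $b>0$, $d\ge2$ and $M\ge1$, let

$$H_d(T)=b-T+T^2+\dots+T^d,$$

$$f(z_0,z_1)=\frac{z_0^d}{M}H_d\Big(\frac{Mz_1}{z_0}\Big)=\frac bMz_0^d-z_0^{d-1}z_1+\sum_{l=2}^dM^{l-1}z_0^{d-l}z_1^l .$$

The starting point is $x=(1,0)$. As $d\to\infty$, $H_d$ and its derivative converge locally uniformly on $[0,1)$ to

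$$H_\infty(T)=b-T+\frac{T^2}{1-T}$$

and its derivative.

**Lemma 12.** *The point $x$ is regular. For fixed $b$ and $d$, $\alpha(f,x)\to b$ as $M\to\infty$.*

*Proof.* We have $Df(x)(0,1)=-1$, so $x$ is regular and $\beta(f,x)=b/M$. For $2\le l\le d$, the part of degree $l$ of $f(1+v_0,v_1)$ is $M^{l-1}v_1^l$ plus a form whose coefficients are $O(M^{l-2})$. Hence $\|P_l\|/M^{l-1}\to1$. Since $P_l=0$ for $l>d$, we get $\gamma(f,x)/M\to1$. □

**Lemma 13.** *Let $T\ge0$, with $H_d(T)>0$ and $H_d'(T)<0$. Then $(1,T/M)$ is regular, and its image under $N_f$ is a positive multiple of $(1,\Phi(T)/M)$, where*

$$\Phi(T)=T+\frac{H_d(T)}{-H_d'(T)+(d-1)\dfrac{T\,H_d(T)}{M^2+T^2}} .$$

*Proof.* Put $t=T/M$ and $F(t)=f(1,t)$, so that $F=H_d(T)/M$ and $F'=H_d'(T)$. The orthogonal complement of $(1,t)$ is spanned by $(-t,1)$. By Euler's formula,

$$J:=Df(1,t)(-t,1)=(1+t^2)F'-d\,tF<0 .$$

The Newton iterate is $(1+tF/J,\;t-F/J)$. Its first coordinate is positive, since $J+tF<0$. The quotient of the second coordinate by the first is $t-(1+t^2)F/(J+tF)$, which equals $\Phi(T)/M$. □

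**Proof of Theorem 3.** 1. Choose $0<b<a$ with $q(b)>\omega$. Apply Lemma 10 to $H_\infty$, with $\beta=b$ and $\gamma=1$. Here $r<r'<1$, and by (2),

$$r-t_n\ge(r'-r)\frac r{r'}\,q(b)^{2^n-1}.$$

So we can fix $N$ with $r-t_N>\omega^{2^N}$.

Let $r_d$ be the smallest positive zero of $H_d$. Since $H_d\le H_\infty$ on $[0,1)$, it exists and $r_d\le r$. Since $H_\infty>0$ on $[0,r)$, we have $r_d\to r$.

On $[0,r_d)$ we have $H_d>0$, $-1\le H_d'<0$ and $H_d''\ge2$. So for $T$ in this interval, $\Phi(T)>T$. Moreover, by Taylor's formula, there is $\xi\in(T,r_d)$ such that

$$r_d-\Phi(T)\ge r_d-T+\frac{H_d(T)}{H_d'(T)}=\frac{H_d''(\xi)}{2|H_d'(T)|}(r_d-T)^2\ge(r_d-T)^2 .\tag{3}$$

The sequence $T_0=0$, $T_{n+1}=\Phi(T_n)$ therefore increases and stays in $[0,r_d)$. It converges to $r_d$, because $\Phi$ has no fixed point in that interval.

As $M\to\infty$, $T_N$ tends to the $N$-th Newton iterate of $H_d$ from $0$. As $d\to\infty$, that iterate tends to $t_N$. Using Lemma 12, we can thus choose $d$, and then $M$, so that

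$$r_d-T_N>\omega^{2^N}\qquad\text{and}\qquad\alpha(f,x)<a .$$

Write $r_d-T_N=\omega_1^{2^N}$, with $\omega_1>\omega$. By (3), $r_d-T_n\ge\omega_1^{2^n}$ for $n\ge N$. The limit $\zeta$ exists by Theorem 1, and by Lemma 13,

$$d_R(x_n,\zeta)=\arctan\frac{r_d}M-\arctan\frac{T_n}M\ge\frac{\omega_1^{2^n}}{2M},\qquad n\ge N .$$

This is not $O(\omega^{2^n})$. Neither are the steps, because $\omega<1$ and $d_R(x_n,\zeta)\le\sum_{i\ge n}\|x_{i+1}-x_i\|_{x_i}$.

2. Choose $b$ with $3-2\sqrt2<b<\min(a,1)$. Then $1-6b+b^2<0$, so $H_\infty>0$ on $[0,1)$. Take an even $d\ge4$ so large that $H_d>0$ on $[0,3/4]$.

For $T\ge3/4$ we have $T^2+T^3\ge T$, so $H_d(T)>0$. For $T<0$,

$$H_d(T)=b-T+T^2\,\frac{1-T^{d-1}}{1-T}>0 .$$

Since also $f(0,1)\ne0$, the form $f$ has no zero on the real projective line.

Choose $M$ so that $\alpha(f,x)<a$. The Newton iterates of $x$ are real as long as they are defined, and the real projective line is closed in $\mathbb P(\mathbb K^2)$. So they cannot converge to a zero. □

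### Section 2.4. γ-Theorem.

**Proof of Theorem 4.** Applying the same element of $\mathbb G$ to $\zeta$ and $x$, we may suppose $\zeta$ normalized. Put $\gamma=\gamma(f,\zeta)\ge1$ and $\delta=d_R(x,\zeta)$. Since $\varepsilon\le1/12$, Lemma 2.3 shows that for either meaning of $\varepsilon$,

$$\delta\le1.002\,\varepsilon,\qquad \delta\le\gamma\delta\le0.0835 .$$

We keep this value of $\varepsilon$. By Lemmas 1 and 2, we may replace $x$ by a normalized representative

$$x=(\zeta+v)(I+v^Hv)^{-1/2},\qquad v\in\zeta^\perp,\quad\|v\|\le\tan\delta,\quad\|x-\zeta\|\le\delta .$$

Then $B(x,1.62\,\delta)\subset B(\zeta,3\varepsilon)\subset U$.

By Euler's formula, $Df(\zeta)$ vanishes on $\zeta\mathbb L$, so $\zeta$ is regular. Let $P_l$ and $W$ refer to the point $\zeta$. For $w\in W$ put

$$Tw=w-\zeta\,v^Hw .$$

Then $(\zeta+v)^HTw=0$, so $Tw\in x^\perp$. Moreover $P_1Tw=w$ and $\|T\|\le(1+\|v\|^2)^{1/2}\le1/\cos\delta$.

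Apply Lemma 3 with the majorant $-t+\gamma t^2/(1-\gamma t)$ at $\zeta$. The Taylor expansion of $Df(x)$ gives

$$\|A_\zeta Df(x)T-\mathrm{id}_W\|\le\frac{(1-\gamma\delta)^{-2}-1}{\cos\delta}\le\frac{0.1906}{\cos\delta}.$$

Since $\cos\delta\ge0.9965$, Lemma 4 shows that $x$ is regular and that $\|A_x\varphi\|\le\|A_\zeta\varphi\|/0.8059$. By Lemma 3 again, for $l\ge2$,

$$\Big\|A_x\frac{D^lf(x)}{l!}\Big\|\le\frac{\gamma^{l-1}}{0.8059\,(1-\gamma\delta)^{l+1}}\le1.478\Big(\frac\gamma{0.9165}\Big)^{l-1}.$$

Hence $\gamma_*:=\gamma_*(f,x)\le1.613\,\gamma$.

Now $\tau=\tan\delta\le1.0036\,\delta$, so $\tau\gamma_*\le0.1352$. Lemma 11 gives

$$\beta(f,x)\le\frac{1.0036\,\delta}{0.8648}\le1.161\,\delta,\qquad \alpha_*(f,x)\le\frac{0.1352}{0.8648}<0.157<\alpha_0 .$$

The radius $r$ of Theorem 1 satisfies $r\le1.391\,\beta(f,x)\le1.62\,\delta\le2\varepsilon$. So $B(x,r)\subset U$, Theorem 1 applies, and the first estimate follows.

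Finally $\gamma_*r\le0.22$. Since $r$ is a zero of the majorant used in the proof of Theorem 1, Theorem 2 gives

$$d_R(N_f(x),\zeta')\le r-\beta(f,x)=\frac{\gamma_*r^2}{1-\gamma_*r}\le\frac{1.613\,(1.62\times1.002)^2}{0.78}\,\gamma\varepsilon^2\le6\,\gamma\varepsilon^2 .\qquad\square$$

### Section 2.5. Products of Grassmannians.

**Proof of Theorem 5.** Sections 2.1, 2.2 and 2.4 were written for equivariant maps and arbitrary $p_1,\dots,p_k$. They therefore prove the five statements in that generality. □
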